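# TIGHT BOUNDS ON THE GROWTH OF COEFFICIENTS IN DINIC'S ALGORITHM WITH A PARAMETER

Claude

*Autonomous unpublished manuscript*

#### Abstract

Every flow value computed by Dinic's maximum flow algorithm is an integer combination of the capacities. In his algorithm for the maximum balanced flow problem, Nakayama bounded the coefficients by $2^{O(nm)}$ for networks with $n$ vertices and $m$ arcs. We determine how large they can really be, for networks without parallel arcs, with $n\le m\le n^2$ and with rationally independent capacities. The worst case is $2^{\Theta(nm)}$ if shortest augmenting paths may be chosen arbitrarily, and $2^{\Theta(n^2)}$ if they are found by the usual depth-first search. With fixed adjacency lists, the worst-case Lipschitz constant of the computed flow, as a function of the capacities, is likewise $2^{\Theta(n^2)}$. The lower bounds come from networks with small integer data in which the flow on one arc is a high iterate of the tent map, applied to the capacity of another arc.

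## 1. Introduction

The maximum balanced flow problem of Minoux [11] limits each arc flow in terms of the total flow value $y$. Nakayama [12] solves it by bisecting on $y$ and then running Dinic's algorithm [5] with $y$ kept as a symbol, much as in Megiddo's parametric search [10]. To decide when the bisection may stop, he writes the residual capacities as integer combinations of the original capacities. He proves that the coefficients are at most $2^{O(nm)}$ [12, Propositions 6–8], and this estimate causes the term $nm$ in his running time. It looks wasteful, since a basic maximum flow needs only the coefficients $0$ and $\pm1$. We ask how large the coefficients can really become.

Several related results are known. Zadeh [15] showed that the shortest augmenting path method of Edmonds and Karp [7] can make $\Omega(n^3)$ augmentations. A long run, however, need not produce large coefficients. The nonterminating examples for the Ford–Fulkerson method, such as Zwick's [16], do generate linear recurrences, but they use paths that are not shortest. Cheriyan and Maheshwari [2] proved that finding the lexicographically first blocking flow is P-complete in networks of constant depth. Dadush et al. [4] control the coefficients in their own maximum flow algorithm by using basic flows.

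The coefficients also measure how the computed flow reacts to errors in the data. Althaus and Mehlhorn [1] studied flow algorithms in floating point arithmetic, and Liu et al. [9] designed graph algorithms with small pointwise Lipschitz constants. Hertrich and Sering [8] computed a maximum flow by a small piecewise linear circuit. We know of no earlier lower bound on the coefficients for shortest augmenting paths, and of no improvement of Nakayama's upper bound.

This paper determines the order of the exponent. For networks without parallel arcs, with $n\le m\le n^2$ and with rationally independent capacities, we prove the following.

- Nakayama's bound is attained. A suitable order of the paths, fixed independently of the capacities, produces coefficients of size $2^{\Omega(nm)}$.
- Depth-first search keeps the coefficients below $3^{n^2+O(n\log n)}$, although it may make $\Omega(n^3)$ augmentations. With suitable adjacency lists it produces coefficients of size $2^{\Omega(n^2)}$, even when $m=O(n)$.

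Consequently, for the textbook algorithm with fixed adjacency lists, $\Theta(n^2)$ binary places of the capacities are sufficient, and in the worst case necessary, to determine its output within a small constant error. We also show that no choice of shortest paths or blocking flows avoids a sensitivity of $2^{\Omega(n)}$. Finally, we obtain matching bounds on the spacing of the breakpoints of the parametric flow used in [12]. These results concern the flow that is returned, not its value, and we claim no faster algorithm for balanced flows.

Some ingredients are borrowed. Driving a small subnetwork back and forth from two long paths is Zadeh's idea [15]. Disser and Skutella [6] made another flow algorithm carry out computations. Iterating the tent map is a standard source of oscillation; see Telgarsky [14]. The forest of current arcs underlies the algorithm of Sleator and Tarjan [13].

## 2. The Coefficient Growth Problem

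Let $G=(V,A)$ be a directed graph without loops or parallel arcs, with $n$ vertices, $m$ arcs, source $s$, sink $t$ and capacities $c:A\to\mathbf R_+$. Let $\bar G$ be obtained by adding a reversed arc $\bar e$ for each $e\in A$. Given $0\le f\le c$, the residual capacities of $e$ and $\bar e$ are $c(e)-f(e)$ and $f(e)$. All paths are simple, and length means the number of arcs. To *augment* along a path of $\bar G$ is to push along it the minimum of its residual capacities. An $s$–$t$ path is *augmenting* if this minimum is positive.

A *run* starts from $f=0$ and augments along shortest augmenting paths until none is left. A *phase* is a maximal sequence of augmentations along paths of equal length. Its *layered network* $L$ is the union of the shortest augmenting paths at the start of the phase. It is acyclic and contains at most one of $e,\bar e$ for each $e$.

**THEOREM 1 [5,7].** *The path lengths in a run never decrease. Throughout a phase, the shortest augmenting paths are exactly the $s$–$t$ paths of $L$ that contain no saturated arc. Hence there are at most $n-1$ phases, each with at most $m$ augmentations.*

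During a phase, a vertex of $L$ other than $s,t$ is *dead* if no path of unsaturated arcs of $L$ leads from it to $t$. An arc of $L$ is *alive* if it is unsaturated and its head is not dead. An arc that ceases to be alive does not become alive again in that phase.

A run is *depth-first* if it has the following property:

(1) Once a path leaves a vertex by an arc $e$, each later path of the same phase through that vertex leaves by $e$, as long as $e$ is alive.

The usual implementation with current-arc pointers satisfies (1), in whatever order it scans the arcs.

An *order rule* fixes a linear order of the $s$–$t$ paths of $\bar G$, shorter paths first, and always takes the first augmenting path. Such rules appear, for example, in [3]. A *lexicographic rule* is an order rule given by an adjacency list at each vertex of $\bar G$: paths of equal length are compared at the first arc where they differ. It leaves each vertex by the first alive arc, so its runs are depth-first. This is Dinic's algorithm with fixed adjacency lists. For an order rule, $F(c)$ denotes the final flow.

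Call $c$ *generic* if its entries are linearly independent over $\mathbf Q$. Then each flow $f$ occurring in a run has a unique expression

$$f(e)=\sum\{\kappa(e,e')\,c(e'):e'\in A\}\qquad(\kappa(e,e')\in\mathbf Z).\tag{2}$$

The *growth* of the run is the largest $|\kappa(e,e')|$ over all its flows and all $e,e'$.

**PROPOSITION 2.** *Suppose that all runs of an order rule on $G$ with generic capacities have growth at most $\Lambda$. Then $\mathbf R_+^A$ is a finite union of closed polyhedral cones, on each of which $F$ is linear with integer coefficients of absolute value at most $\Lambda$. In particular,*

$$\|F(c)-F(c')\|_\infty\le\Lambda\|c-c'\|_1\qquad(c,c'\in\mathbf R_+^A).\tag{3}$$

(Proof) By Theorem 1, the paths of a run increase in the given order. So we also obtain $F(c)$ by scanning all paths once, in order, and augmenting along each, possibly by zero. Thus $F$ is built from the coordinates by finitely many additions, subtractions and minima. It is therefore linear, with an integer matrix, on each of finitely many full-dimensional closed cones covering $\mathbf R_+^A$. Each cone contains a generic vector, so the uniqueness in (2) bounds the matrix entries by $\Lambda$. Cutting the segment from $c$ to $c'$ along the cones gives (3). $\square$

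The least constant for which (3) holds is the *Lipschitz constant* of the rule.

Define the *tent map* $T:[0,2]\to[0,2]$ by

$$T(z)=2-2|z-1|=2\min\{z,\,2-z\}.\tag{4}$$

Its $K$-th iterate $T^K$ is $0$ at the even multiples of $2^{1-K}$, is $2$ at the odd multiples, and is affine in between. It has $2^K$ pieces, with slopes $\pm2^K$.

## 3. Networks for the Lower Bounds

Each of our networks has an input arc $a$ of capacity $x\in[0,2]$ and an output arc $b$. The construction has two parts.

Part 1: A *clock* makes a single run perform a prescribed sequence of tasks in a subnetwork, called the *core*.

Part 2: A core applies $T^k$ to the flow on $b$ in a constant number of tasks, and is then ready to do so again.

A *link* of length $\ell$ and capacity $U$ is a directed path of $\ell$ arcs of capacity $U$ whose interior vertices are new.

### 3.1 Construction of Part 1

Let $H$ be a directed graph with capacities. A *request* is a pair $(p,q)$ of distinct vertices at distance at most $7$ in $\bar H$, together with an order of the shortest $p$–$q$ paths of $\bar H$. Here distances ignore the capacities. To *serve* the request is to augment along each of these paths in turn, possibly by zero. Flow conservation in $H$ is not required at $p$ and $q$.

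No two of these paths use an arc in opposite directions. Serving the request is therefore the same as repeatedly augmenting along the first of them whose residual capacities are all positive.

Let $(p_j,q_j)$, $1\le j\le R$, be requests with distances $\ell_j$. Suppose that, when they are served in sequence from $f=0$, each pushes a total amount less than an integer $C$. The *clocked network* consists of $H$, new vertices $s_j,t_j,p'_j,q'_j$ $(1\le j\le R)$, and the following:

- *gates* $(s_j,p'_j)$ and $(q'_j,t_j)$ of capacity $C$;
- links of length $10$ from $s_j$ to $s_{j+1}$ and from $t_{j+1}$ to $t_j$ for $j<R$, which form the *source chain* and the *sink chain*;
- a link of length $8-\ell_j$ from $p'_j$ to $p_j$, and a link of length $1$ from $q_j$ to $q'_j$;
- a link of length $10$ from $p'_j$ to $q'_j$, called *bypass* $j$.

All these links have capacity $CR$. Put $s=s_1$ and $t=t_1$. We have added $O(R)$ vertices and arcs.

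### 3.2 Construction of Part 2

Fix $k\ge1$. The vertices of the core $H_k$ lie on levels $0,\dots,7$. There is one vertex $u$ on level $0$ and one vertex $v$ on level $7$.

Certain vertex-disjoint arcs are called *registers*. A register of column $j$ goes from level $2j-1$ to level $2j$. With $1\le i\le k$, they are:

| Column | Registers and capacities |
|---|---|
| 1 | $X_i$ of capacity $2$; $W_i$ of capacity $1$ |
| 2 | $Y_i,\ Y'_i$ of capacity $1$ |
| 3 | $Z_i^1,Z_i^2,Z_i^3,Z_i^4$ of capacity $1$; one register $Z_0$ of capacity $k$ |

Add vertices $\iota,\tau$ on level $1$ and $o$ on level $2$. The input arc is $a=(\iota,o)$, of capacity $x$. The output arc is $b=(o,\tau)$, of capacity $2$. We write $X_0=\bar b$, so the residual capacity of $X_0$ is $f(b)$.

Next consider the following successor lists, omitting entries whose index $i$ or $i+1$ lies outside $1,\dots,k$:

$$\begin{aligned}
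u&:\ Z_1^2,Y_1,W_1,X_1,\ \dots,\ Z_k^2,Y_k,W_k,X_k,\ Z_0,\\
X_i&:\ Z_i^4,\,Y'_i,\,Z^1_{i+1},\,Y_{i+1}\qquad(0\le i\le k),\\
W_i&:\ Z_i^1,\,Z_i^3,\,Y'_i,\\
Y_i&:\ Z_i^2,\,Z_i^3,\\
Y'_i&:\ Z_i^4,\,Z_0 .
\end{aligned}\tag{5}$$

Join $u$, and the head of each register with a list (including $X_0$), by a link to the tail of each successor. Join the head of each register of column 3 by a link to $v$. Each link has capacity $5k$ and rises by one level per arc. The links and the registers other than $X_0$ form the *box*.

Finally, write $X_k=(\tau',o')$ and add the *feedback arc* $(o',o)$ of capacity $2$. This completes $H_k$, which has $O(k)$ vertices and arcs.

We order paths lexicographically. The adjacency lists respect (5) and are otherwise arbitrary.

A rising path from $u$ or $\tau$ to $v$ is named by its registers. The *program* consists of the nine paths

$$X_{i-1}Z_i^1,\quad X_{i-1}Y_iZ_i^2,\quad Z_i^2,\quad Y_iZ_i^3,\quad W_iZ_i^1,\quad W_iZ_i^3,\quad W_iY'_iZ_i^4,\quad X_iZ_i^4,\quad X_iY'_iZ_0\tag{6}$$

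for $i=1,\dots,k$ in turn, followed by the path $Z_0$. Its first two paths start at $\tau$, and all others start at $u$.

The *folded core* $H_k^*$ is obtained from $H_k$ as follows. Let $d=\lceil\sqrt{5k}\,\rceil$.

1. In each column, give the registers other than $X_0,X_k$ distinct labels from $\{1,\dots,d\}^2$.
2. Within each column, identify tails whose labels have the same first coordinate, and heads whose labels have the same second coordinate.
3. On each level, identify all interior vertices of links with one another.
4. Replace each set of parallel link arcs by one arc of capacity $5k$.

No register becomes parallel to another arc, and $\iota,\tau,o,\tau',o'$ are not identified with anything. The graph $H_k^*$ has $O(\sqrt k)$ vertices and $O(k)$ arcs. The program maps to distinct paths through the same registers. For the requests $(\tau,v)$ and $(u,v)$ in $H_k^*$, we put these images first, in program order. All other orders are arbitrary.

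In either core we use the following procedure.

**Procedure ROUND:**

Step 1 (compute): Serve $(\tau,v)$ and then $(u,v)$.

Step 2 (store): Serve $(\tau',\tau)$ and then $(o,\tau')$.

Step 3 (erase): Serve $(v,u)$ and then $(v,o)$.

## 4. The Validity and the Bounds

We first verify the constructions, and then prove the upper bounds.

**PROPOSITION 3.** *For the clocked network there is an order rule, depending only on the graph and the requests, whose run serves the $R$ requests in sequence and makes no other change in $H$. Each request raises the flow value by exactly $C$. If all requests are ordered by one system of adjacency lists, the rule can be taken lexicographic. If the underlying undirected graph of $H$ is a tree, the shortest augmenting path is unique at every step.*

(Proof) Say that the run is in *stage* $j$ if the gates of index less than $j$ are saturated, those of larger index carry no flow, and the two gates of index $j$ carry the same flow, less than $C$. No arc carries more than the current flow value. Hence the forward residual capacity of each arc of a clock link is at least that of the gates of index $j$.

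An augmenting path first leaves the source chain by a gate of some index $i\ge j$. It last enters the sink chain by a gate of some index $i'\ge j$. If $Q$ is its part between these gates, its length is

$$10(i-1)+10(i'-1)+2+|Q|.$$

Bypass $j$ gives an augmenting path with $i=i'=j$ and $|Q|=10$. So every shortest augmenting path has $i=i'=j$ and $|Q|\le10$.

If $Q$ is not the bypass, it begins with the link to $p_j$ and ends with the link from $q_j$. Suppose that it leaves $H$ in between. It then reaches some $p'_h$ or $q'_h$ with $h\ne j$. From there it must traverse a whole bypass, or a gate and a whole link of a chain. This contradicts $|Q|\le10$.

Thus $Q$ is the bypass or contains a $p_j$–$q_j$ path of $\bar H$. In the latter case $|Q|=9$ if that path has length $\ell_j$, and $|Q|\ge10$ otherwise.

Order the paths with $|Q|=9$ as request $j$ prescribes. Put the bypass first among the paths with $|Q|=10$. Different stages concern different lengths, so these choices are compatible. The run serves request $j$ without saturating a gate, because the total amount is less than $C$. It then saturates both gates by the bypass. After stage $R$ no augmenting path remains.

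In the lexicographic case, extend the adjacency lists of $\bar H$ in any way that puts the bypass first at each $p'_j$. If $H$ is a tree, the only candidates for $Q$ are one path of length $9$ and the bypass. $\square$

**PROPOSITION 4.** *In $H_k$ or $H_k^*$, suppose that $f(b)=z$ and that the box and the feedback arc carry no flow. After ROUND we have $f(b)=T^k(z)$, and again the box and the feedback arc carry no flow. Each request pushes at most $5k$.*

(Proof) Adjacent vertices differ in level by at most one. So the shortest paths for the requests of Steps 1 and 3 are exactly the paths that rise, respectively fall, at every arc. They avoid the feedback arc. The vertices $\iota$ and $\tau$ have only one neighbour, so they cannot be interior vertices. Hence Step 1 uses only $X_0$ and forward arcs of the box, and Step 3 uses only reversed arcs of the box.

*Step 1.* Every path used contains a register of column 3, and these registers have total capacity $5k$. Therefore the links never limit an augmentation.

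First we execute the program. Suppose that $X_{i-1}$ has residual capacity $\zeta\in[0,2]$ when the paths (6) of index $i$ begin. The registers of index $i$ are still unused, and $Z_0$ has residual capacity at least $k-i+1\ge1$. Put

$$\mu=\max\{1-\zeta,0\},\qquad\nu=\max\{\zeta-1,0\},\qquad\omega=1-\mu-\nu=T(\zeta)/2 .$$

These numbers lie in $[0,1]$, and the augmentations are as follows.

| Row | Path | Amount | Residual capacities afterwards |
|---|---|---|---|
| 1 | $X_{i-1}Z_i^1$ | $1-\mu$ | $X_{i-1}:\nu$; $\ Z_i^1:\mu$ |
| 2 | $X_{i-1}Y_iZ_i^2$ | $\nu$ | $X_{i-1}:0$; $\ Y_i,Z_i^2:1-\nu$ |
| 3 | $Z_i^2$ | $1-\nu$ | $Z_i^2:0$ |
| 4 | $Y_iZ_i^3$ | $1-\nu$ | $Y_i:0$; $\ Z_i^3:\nu$ |
| 5 | $W_iZ_i^1$ | $\mu$ | $Z_i^1:0$; $\ W_i:1-\mu$ |
| 6 | $W_iZ_i^3$ | $\nu$ | $Z_i^3:0$; $\ W_i:\omega$ |
| 7 | $W_iY'_iZ_i^4$ | $\omega$ | $W_i:0$; $\ Y'_i,Z_i^4:1-\omega$ |
| 8 | $X_iZ_i^4$ | $1-\omega$ | $Z_i^4:0$; $\ X_i:1+\omega$ |
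| 9 | $X_iY'_iZ_0$ | $1-\omega$ | $Y'_i:0$; $\ X_i:2\omega$ |

So $X_i$ is left with $T(\zeta)$. By induction, the program ends with $f(b)=0$ and with residual capacity $T^k(z)$ on $X_k$. Its last path saturates $Z_0$, and then all of column 3 is saturated.

It remains to see that paths outside the program receive nothing. In $H_k$, enumerating the paths by (5) gives the program with four additional paths for each $i$:

- $X_{i-1}Y_iZ_i^3$, just after row 2;
- $Y_iZ_i^2$, just after row 3;
- $W_iY'_iZ_0$, just after row 7;
- $X_iY'_iZ_i^4$, just after row 8.

Each contains a register left at zero by the preceding row. In $H_k^*$, the additional paths from $\tau$ are scanned after $X_0$ is exhausted. Those from $u$ are scanned after column 3 is saturated. In both cores, therefore, Step 1 executes exactly the program.

*Step 2.* The only neighbour of $\tau$ is $o$, and the only neighbours of $\tau'$ are $u$ and $o'$. Hence the two requests have the unique shortest paths $\tau',o',o,\tau$ and $o,o',\tau'$. The first pushes $T^k(z)$ through $X_k$, the feedback arc and $b$. The second takes the same amount back from the feedback arc and $X_k$. The net effect is to set $f(b)=T^k(z)$.

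*Step 3.* The flow on the box is conserved except at $u,o,v$. The box is acyclic, and none of its arcs enters $u$ or $o$. The request $(v,u)$ cancels flow along $u$–$v$ paths until no such path has positive flow on all its arcs. By conservation, no flow then leaves $u$. The request $(v,o)$ does the same for $o$. After this the box is empty. The total cancelled is $5k$. $\square$

**THEOREM 5.** *For all integers $k,r\ge1$ there are networks as follows. In each, $c(a)=x$, all other capacities are fixed positive integers of size $O(kr)$, and the assertion holds for every $x\in[0,2]$.*

*(a) A network with $O(\sqrt k+r)$ vertices and $O(k+r)$ arcs, on which a fixed order rule returns $f(b)=T^{kr}(x)$.*

*(b) A network with $O(k+r)$ vertices and arcs, on which a fixed lexicographic rule returns $f(b)=T^{kr}(x)$.*

*(c) A network with $O(r)$ vertices and arcs, on which every layered network is a single path and the unique run returns $f(b)=T^r(x)$.*

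(Proof) For (a) use $H_k^*$, and for (b) use $H_k$. Serve $(\iota,\tau)$, which sets $f(b)=x$, and then perform ROUND $r$ times. Apply Propositions 3 and 4 with $R=6r+1$ and $C=6k$.

For (c), let the core be the directed path $\iota,0,1,2,3$. Here $a=(\iota,0)$, $b=(0,1)$, and the three arcs other than $a$ have capacity $2$. We record the flows on these three arcs and write $ij$ for the request $(i,j)$. The request $(\iota,1)$ produces $(x,0,0)$. With $w=\min\{z,2-z\}\le1$, we have

$$\begin{aligned}
(z,0,0)&\xrightarrow{03}(2,2-z,2-z)\xrightarrow{10}(0,2-z,2-z)\xrightarrow{02}(z,2,2-z)\\
&\xrightarrow{30}(z-w,2-w,2-z-w)\xrightarrow{10,\ 32}(0,2-w,0)\xrightarrow{03}(w,2,w)\\
&\xrightarrow{31}(w,2-w,0)\xrightarrow{02}(2w,2,0)\xrightarrow{21}(T(z),0,0).
\end{aligned}$$

Repeat these ten requests $r$ times, and apply Proposition 3 with $C=3$. $\square$

A layered network that is a single path has only one blocking flow. So (c) gives sensitivity $2^{\Omega(n)}$ for every way of computing the blocking flows in Dinic's algorithm.

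We turn to the upper bounds. Let $c$ be generic and fix $e_0\in A$. Let $\pi$ be the $\mathbf Q$-linear map, defined on the span of the capacities, that extracts the coefficient of $c(e_0)$. The next proposition shows that, within a depth-first phase, the exponential growth can be charged to the vertices that die, regardless of the number of augmentations.

**PROPOSITION 6.** *Consider a phase of a depth-first run. Let $c_L$ be the residual capacities on $L$ at the start of the phase, and let $g_j$ be the flow sent through $L$ by its first $j$ augmentations. Put $\rho=\pi\circ c_L$ and $h_j=\pi\circ g_j$. Then*

$$|h_j(e)|\le3^{n-2}\|\rho\|_1\qquad\text{for all }j\text{ and all arcs }e\text{ of }L.$$

(Proof) By linearity, $h_j$ is a signed circulation in the graph $L^*$ obtained from $L$ by identifying $s$ and $t$. Let $P_j$ be the $j$-th path. Call $e$ *partial at time $j$* if $0<g_j(e)<c_L(e)$. Let $B_j$ be the set of arcs that are partial and have a dead head at time $j$. No later path uses such an arc, so it stays partial and keeps its value of $h$. Define

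$$\Phi_j=\|\rho\|_1+\sum\{|h_j(e)|:e\in B_j\},\qquad\text{so that }\Phi_0=\|\rho\|_1 .$$

For $j\ge1$, let $E_j$ be the set of arcs that are partial at time $j$ and are not in $B_{j-1}$. Every other arc is unused (so $h_j=0$), or saturated (so $h_j=\rho$), or in $B_{j-1}$. Hence

$$\sum\{|h_j(e)|:e\notin E_j\}\le\Phi_{j-1}.\tag{7}$$

We claim that $E_j$, with directions ignored, is a forest in $L^*$. Every arc of $E_j$ lies on one of $P_1,\dots,P_j$ and was alive just before the $j$-th augmentation. By (1), at most one arc with these two properties leaves any vertex. At a vertex of $P_j$ other than $t$, that arc is the arc of $P_j$.

Since $L$ is acyclic, $E_j$ is a forest in $L$. Each of its trees has exactly one root, that is, one vertex with no outgoing arc in $E_j$. The sink $t$ is a root. Starting at $s$, the arcs of $E_j$ follow $P_j$ and stop at the tail of its first saturated arc. Thus $s$ and $t$ lie in different trees, and identifying them creates no cycle. This proves the claim.

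Let $w$ be a vertex of $L^*$, and let $e\in E_j$ be incident with $w$. Let $S_e$ be the vertex set of the tree of $E_j-e$ that contains the other end of $e$. The only arc of $E_j$ with exactly one end in $S_e$ is $e$. Conservation over $S_e$ therefore gives

$$|h_j(e)|\le\sum\{|h_j(e')|:e'\notin E_j,\ e'\text{ has exactly one end in }S_e\}.\tag{8}$$

By (7) and (8), $|h_j(e)|\le\Phi_{j-1}$ for every arc $e$ of $L$. For fixed $w$ the sets $S_e$ are disjoint, so each $e'$ occurs in at most two of the sums (8). Consequently

$$\sum\{|h_j(e)|:e\in E_j\text{ is incident with }w\}\le2\Phi_{j-1}.\tag{9}$$

Suppose that $d_j$ vertices die at the $j$-th augmentation. Each arc of $B_j-B_{j-1}$ belongs to $E_j$ and enters one of these vertices. By (9),

$$\Phi_j\le(1+2d_j)\Phi_{j-1}\le3^{d_j}\Phi_{j-1}.$$

Since $\sum_jd_j\le n-2$, the proposition follows. $\square$

**THEOREM 7.** *For generic capacities, every run has growth less than $2^{(n-1)m}$, and every depth-first run has growth less than $(1+3^{n-2}m)^{n-1}$.*

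(Proof) Let $M$ be the largest value of $|\pi(f(e))|$ seen so far; initially $M=0$. The image under $\pi$ of any current residual capacity has absolute value at most $M+1$. The amount of an augmentation is such a residual capacity, so one augmentation at most doubles $M+1$. With Theorem 1 this gives the first bound, which is essentially Nakayama's.

At the start of a phase we have $\|\rho\|_1\le m(M+1)$. By Proposition 6, a depth-first phase multiplies $M+1$ by at most $1+3^{n-2}m$. There are at most $n-1$ phases. $\square$

We can now answer the question of the introduction.

**THEOREM 8.** *Let $n$ be sufficiently large and $n\le m\le n^2$. Consider all graphs without loops or parallel arcs that have at most $n$ vertices and at most $m$ arcs.*

*(a) The largest growth of a run with generic capacities, and the largest Lipschitz constant of an order rule, are both $2^{\Theta(nm)}$.*

*(b) The largest growth of a depth-first run with generic capacities, and the largest Lipschitz constant of a lexicographic rule, are both $2^{\Theta(n^2)}$.*

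(Proof) Theorem 7 and Proposition 2 give the upper bounds.

Let $\varepsilon>0$ be a small absolute constant, and put $r=\lfloor\varepsilon n\rfloor$. Apply Theorem 5(a) with $k=\lfloor\varepsilon m\rfloor$, and Theorem 5(b) with $k=r$. Both networks fit within the size limits. Changing $x$ from $0$ to $2^{1-kr}$ changes $f(b)$ by $2$, so the Lipschitz constant is at least $2^{kr}$. By Proposition 2, some run of the same rule with generic capacities has growth at least $2^{kr}$. $\square$

Theorems 5(c) and 8(b) place the smallest worst-case Lipschitz constant attainable by any choice of shortest paths between $2^{\Omega(n)}$ and $2^{O(n^2)}$. We leave its exact order open.

Finally we return to balanced flows. With zero lower capacities, the problem of [12] asks for the largest value $y$ of a flow satisfying

$$0\le f(e)\le\min\{c^o(e),\,\alpha(e)y+\beta(e)\}\qquad(e\in A).$$

Here $c^o$ and $\beta$ are integral, and $0<\alpha(e)\le1$ is rational. Write $f^*$ for the optimum and $\theta$ for the product of the denominators of the $\alpha(e)$. In [12], Dinic's algorithm is run on the network $N'(y)$. It has the capacities above, and a new source and sink are attached to $s$ and $t$ by arcs of capacity $y$. The preceding bisection narrows the range of $y$ to a width of $2^{-\Theta(nm)}/\theta$.

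**THEOREM 9.** *(a) Let the capacities be nonnegative continuous functions of $y$ on an interval. Suppose that they have finitely many affine pieces, with integer intercepts and slopes in $\{0,1/\theta,\dots,1\}$. Then distinct breakpoints of $y\mapsto F(c(y))$ are at least $2^{-O(nm)}/\theta$ apart under any order rule, and at least $2^{-O(n^2)}/\theta$ apart under any lexicographic rule.*

*(b) On each graph of Theorem 5(a) and (b) there is a balanced flow problem, with $\alpha\equiv1$ and integer data of size $O(kr)$, for which the corresponding rule applied to $N'(y)$ returns*

$$f(b)=T^{kr}(y-f^*+2)\qquad(f^*-2\le y\le f^*).$$

(Proof) (a) Let $\Lambda$ be the relevant bound of Theorem 7. By Proposition 2, each piece of each coordinate of $F(c(y))$ has the form $\sigma y/\theta+\xi$, with $\sigma,\xi\in\mathbf Z$ and $|\sigma|\le m\Lambda\theta$. A breakpoint is therefore $\theta$ times a fraction with denominator at most $2m\Lambda\theta$. Two distinct such numbers differ by at least $1/(4\theta m^2\Lambda^2)$.

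(b) For $e\ne a$, put $c^o(e)=c(e)$ and $\beta(e)=c(e)-1$. Put $c^o(a)=2$ and $\beta(a)=2-CR$. For $CR-2\le y\le CR$, the capacities are those of Theorem 5 with $x=y-CR+2$. The source gates form a cut of capacity $CR$, and a flow of this value exists for $y=CR$. Hence $f^*=CR$.

The run on $N'(y)$ is the run of Theorem 5, stopped when the flow value reaches $y$. Since $C\ge2$, it completes every stage except possibly the last. The last stage serves $(v,o)$ and does not change $f(b)$. $\square$

Choose $k$ and $r$ as in Theorem 8. Then (b) shows that both bounds in (a) are attained for $\theta=1$, up to the constants in the exponents, and immediately next to the optimum. So the exponent $nm$ in the bisection width of [12] is the true scale of the breakpoints when paths are chosen arbitrarily. Under a lexicographic rule the true exponent is $n^2$.

**EXAMPLE:** Take $k=1$ and $z=3/2$, so that $\mu=0$ and $\nu=\omega=1/2$. The nine paths (6) receive

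$$1,\ \tfrac12,\ \tfrac12,\ \tfrac12,\ 0,\ \tfrac12,\ \tfrac12,\ \tfrac12,\ \tfrac12,$$

and the last path $Z_0$ receives $1/2$. The register $X_1$ is left with $1=T(3/2)$, which Step 2 stores on $b$.

Now take the network of Theorem 5(b) with $k=r\ge2$. It has $O(r)$ vertices and arcs, and its maximum flow value does not depend on $x$. Since $T(4/3)=4/3$, the capacity $c(a)=4/3$ gives $f(b)=4/3$. If $4/3$ is first rounded to $r^2-2$ binary places, the same algorithm, in exact arithmetic, returns $f(b)=0$.
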